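# Learning the Exponent of Power-Law Markov Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many samples of a Markov network are needed to learn the power law of its hidden graph. We treat the ferromagnetic Ising model on the configuration model with $p$ nodes and untruncated degrees, at all non-critical parameters. In the disordered phase there is a sharp threshold at $c^*(\alpha)\log p$ samples, where $c^*$ is an explicit function of the exponent $\alpha$. Below it, the network is indistinguishable from one of bounded degree, although its hubs have polynomially large degree. Above it, a nearly quadratic-time algorithm estimates $\alpha$, before any positive fraction of the edges can be found. In the ordered phase, a number of samples independent of $p$ suffices. With a nonzero external field, the same is true for learning the entire degree distribution.**

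***Index Terms*—Markov network, power-law graph, Ising model, degree distribution, sharp threshold**

## I. Introduction

A Markov network describes the dependencies among many random variables by a graph. In applications such as gene regulation, the graph is hidden and must be inferred from samples of the variables. This can be viewed as communication over a noisy channel, with the graph as the message. A *converse* then limits what any decoder can do, and an *achievability* result supplies a decoder.

Many networks are reported to follow a power law: the fraction of nodes of degree $d$ decays like $d^{-\alpha}$. Das, Netrapalli, Sanghavi and Vishwanath [1] asked how $\alpha$ governs the difficulty of learning such a network. They take the power law as given and seek the edges. The power law is itself an empirical claim, however, and it is disputed even for networks whose edges are observed [2]. When the edges are hidden, it has to be supported by the samples.

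In this paper, the message is the power law. We ask when the samples reveal that there is one, and when they reveal its exponent. The counting converse of [1] does not apply, since the message is now a single number. Reconstructing the graph first turns out to be strictly suboptimal.

**Related Work:** Lower bounds for recovering power-law Markov graphs appear in [1], [3]. The algorithm of [1] requires weak edge potentials and a cutoff on the degrees. General Ising learners [4]–[6] have guarantees that, for fixed potentials, grow at least exponentially with the maximum degree. Neykov and Liu [7] test graph properties of Ising models in the worst case. Hero and Rajaratnam [8] screen for hubs by thresholding sample correlations and partial correlations, and Kannan and Vempala [9] find hubs planted in a matrix of independent entries. Degree distributions can also be estimated from direct queries to the graph [10]. To our knowledge, no threshold was known for learning a power law from samples of a Markov network.

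Our threshold has the form of the sparse mixture boundary of Ingster [11] and Donoho and Jin [12], which concerns independent observations. Our converse uses the classical device of matching moments [13]. The main difficulty is to make it work for dependent spins on an unknown graph with cycles and hubs. In the ordered phase we use the local limit theory of [14], [15].

**Main Results:** Let $\theta>0$ be the edge potential, $h\ge0$ the node potential, $t=\tanh\theta$, and $\nu$ the branching number of the graph. Logarithms are natural. For $\alpha>3$, define
$$
\psi(r)=\log\frac{(1+t)^{1+r}+(1-t)^{1+r}}2,\qquad
c^*(\alpha)=\max_{0<r\le1}\frac1{\psi(r)}\Big(r-\frac{1+r}{\alpha-1}\Big).\tag{1}
$$

- If $h=0$ and $t\nu<1$, then $(c^*(\alpha)+o(1))\log p$ samples are necessary and sufficient, both to tell the network from one of bounded degree and to estimate $\alpha$ (Theorems IV.2 and IV.4).
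- If $h>0$ or $t\nu>1$, then $\alpha$ can be estimated to any fixed accuracy from $O(1)$ samples (Theorem IV.5). This covers every $\theta>0$ when $2<\alpha\le3$.
- If $h>0$, then $O(1)$ samples determine the whole degree distribution to any fixed accuracy, with no parametric assumption (Theorem IV.6).

Complete proofs are given in the appendices.

## II. Preliminaries

Let $G=(V,E)$ be a multigraph on $V=\{1,\dots,p\}$. Node $v$ has degree $d_v$ and neighbor set $\partial v$. The letter $C$ denotes constants that do not depend on $p$ or on the sample size. "With high probability" (w.h.p.) refers to $p\to\infty$. We write $\Delta$ for the forward difference of a sequence.

**Ising Model:** The spin vector $X\in\{-1,1\}^V$ has p.m.f.
$$
f_G(x)\propto\exp\Big(h\sum_{u\in V}x_u+\theta\sum_{uv\in E}x_ux_v\Big),
$$
with $\theta>0$ and $h\ge0$ fixed. Expectation under $f_G$ is written $\langle\cdot\rangle$ or $\langle\cdot\rangle_G$. We use four standard facts. The last three are stated for $h=0$.

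**(F1)** [16] Expectations of products of spins are nonnegative, and are nondecreasing in every node and edge potential.

**(F2)** [17] $X$ can be coupled with a random edge set $\omega$, the random-cluster configuration, so that given $\omega$ its clusters receive independent uniform signs. The set $\omega$ stochastically dominates bond percolation with parameter $t$. A field $h>0$ is represented by joining all nodes to an extra node by edges of potential $h$.

**(F3)** [18] $\langle X_uX_v\rangle$ is at most the sum of $t^{\text{length}}$ over self-avoiding paths from $u$ to $v$.

**(F4)** [19] $\langle X_{u_1}\cdots X_{u_{2m}}\rangle$ is at most the sum, over pairings of the indices, of the products of pair correlations. Hence $T=\sum a_uX_u$ with $a_u\ge0$ satisfies $\langle T^{2m}\rangle\le(2m-1)!!\langle T^2\rangle^m$ and $\mathbb P(T^2>y\langle T^2\rangle)\le2e^{-y/2}$.

### A. Learning Algorithm and Error Criterion

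A graph $G$ is drawn from an ensemble with degree distribution $P$, and $x^{(1)},\dots,x^{(n)}$ are drawn independently from $f_G$. Let $\mathbb P_G$ and $\mathbb E_G$ refer to the samples given $G$, and let $\mathbb P^{(n)}_P$ be their law averaged over $G$. A learning algorithm sees the samples and may know $\theta$ and $h$. It *learns the exponent* if its output $\hat\alpha$ converges to $\alpha$ in probability.

The *row* of node $u$ is $\mathbf x_u=(x_u^{(1)},\dots,x_u^{(n)})$. A single edge acts as a binary symmetric channel, with likelihood ratio and capacity
$$
L_{uv}=\prod_{i=1}^n\big(1+tx_u^{(i)}x_v^{(i)}\big),\qquad
I=\psi'(0)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).
$$
The function $\psi$ is convex and $\psi(0)=0$. It follows from (1) that $c^*$ is a continuous increasing bijection from $(3,\infty)$ onto $(0,1/I)$.

## III. Configuration Model

Let $P$ be a distribution on $\{0,1,\dots\}$ with mean $\bar d\in(0,\infty)$, and let $\nu=\sum_dd(d-1)P(d)/\bar d$. Draw the degrees independently from $P$ and match the $M=\sum_ud_u$ half-edges uniformly at random. We condition on $M$ being even and, if $\nu<\infty$, on the graph being simple. This event has probability bounded away from zero [20]. (If $P$ is supported on odd integers, take $p$ even.) Before conditioning on simplicity, each simple graph with the drawn degrees occurs with probability
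$$
\prod_ud_u!\big/(M-1)!!.\tag{2}
$$

### A. Generating Power-Law Graphs

We call $P$ a *power law with exponent* $\alpha>2$ if $(d+1)^\alpha P(d)$ lies between two positive constants for all $d\ge0$. There is no cutoff, so w.h.p.
$$
d_{\max}=p^{\kappa+o(1)},\qquad\kappa=1/(\alpha-1).
$$
We call $P$ *tame* if $P(d+1)\le CP(d)$ for all $d\ge0$. Power laws are tame, as are distributions whose support is $\{0,\dots,K\}$.

The model is *disordered* if $h=0$ and $t\nu<1$, and *ordered* if $h>0$ or $t\nu>1$. A disordered power law has $\alpha>3$, and so $\kappa<1/2$.

For a constant $A_0\ge2$, call a degree sequence *good* if
$$
M\ge p/A_0,\qquad\sum_u(d_u+1)^2\le A_0p,\qquad t\sum_ud_u(d_u-1)\le(1-1/A_0)M.
$$
In a disordered model the degree sequence is good w.h.p., for a suitable $A_0$. The structural property we need is that correlations then remain summable on average, despite the hubs. Define
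$$
W=\sum_{u,w}(d_u+1)(d_w+1)\langle X_uX_w\rangle,\qquad
\chi_v=\sum_u\langle X_uX_v\rangle,\qquad
\eta_v=\sum_{\substack{u,w\in\partial v\\u<w}}\langle X_uX_w\rangle_{G-v}.
$$

**Lemma III.1.** *Let $h=0$, and match a good degree sequence uniformly. For every integer $m\ge1$ and node $v$,*
$$
\mathbb EW^m\le(Cm)^{Cm}p^m,\qquad\mathbb E\chi_v^m\le(Cm)^{Cm}d_{\max}^m,\qquad\mathbb E\eta_v\le Cd_v^2/p,
$$
*where $C$ depends only on $A_0$ and $t$.*

## IV. Learning Algorithm: Analysis and Design

### A. Lower Bounds on Sample Complexity (Converse)

The converse rests on showing that the law of the samples is nearly a polynomial in the degree of any one node. Averaging over that degree then retains only a few of its moments. The key estimate holds on every graph.

**Lemma IV.1.** *Let $h=0$, let $G$ be simple, and let $v\in V$. Let $\pi$ be a distribution on $V$, and put $S=\sum_{u,w}\pi(u)\pi(w)\langle X_uX_w\rangle_G$. Draw $u_1,u_2,\dots$ independently from $\pi$, and let $G_j$ be $G$ with the edges $vu_1,\dots,vu_j$ added. For a function $F$ of the samples with $|F|\le1$, put*
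$$
\Phi_j=\mathbb E\big[\mathbb 1\{G_j\text{ is simple}\}\,\mathbb E_{G_j}F\big].
$$
*Then for all $k\ge1$ and $0<r\le1$,*
$$
|\Delta^k\Phi_0|\le C_{k,t}\,n^{2k+1}\big(e^{n\psi(r)}S^r\big)^{k/(1+r)}.
$$

**Theorem IV.2.** *Let $P$ be a disordered power law with exponent $\alpha$. Let $Q$ be tame, with $Q(d)=O(d^{-\alpha})$, and with the same moments as $P$ of every integer order less than $\alpha-1$. If $n\le c\log p$ with $c<c^*(\alpha)$, then*
$$
\big\|\mathbb P_P^{(n)}-\mathbb P_Q^{(n)}\big\|_{\rm TV}\to0.
$$
*One can choose $Q$, independently of $p$, to have bounded support, or to be a power law with any prescribed exponent $\alpha'>\alpha$.*

Thus, below the threshold, no test between the power-law network and a fixed bounded-degree ensemble does asymptotically better than guessing. The edges stay hidden for longer still.

**Proposition IV.3.** *Let $P$ be a disordered power law, and let $n\le c\log p$ with $c<1/I$. Any list of $O(p)$ pairs computed from the samples contains w.h.p. only $o(p)$ edges of $G$.*

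Recovery thresholds of this type are familiar for graphs hidden among independent edge weights [21].

### B. Learning Algorithm for the Disordered Phase (Achievability)

The nodes whose rows resemble the row of a hub include some of its neighbors, possibly among many more unrelated nodes. The neighbors tend to move together, so the total spin of this list is unusually large in a fresh sample. The algorithm records how many samples it takes for such a list to appear, and reads off the exponent from that number.

> **Algorithm 1** Learning algorithm $\phi^*$ to obtain $\hat\alpha$
>
> Set aside $n'=\lceil\sqrt{\log p}\,\rceil$ validation samples.
>
> **for** $m=1,2,\dots$, while $m\le n-n'$ and $m<I^{-1}\log p$, **do**
>
> 1. For each $v\in V$ and integer $|z|\le m$, form $\mathcal L=\{u\ne v:\sum_{i\le m}x_u^{(i)}x_v^{(i)}\ge z\}$.
> 2. If $(\sum_{u\in\mathcal L}y_u)^2>e^{\sqrt{\log p}}|\mathcal L|$ for one of these lists and some validation sample $y$, stop and return $\hat\alpha=(c^*)^{-1}(m/\log p)$.
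>
> **end for**
>
> Return $\hat\alpha=\infty$.

**Theorem IV.4.** *Let $P$ be a disordered power law with exponent $\alpha$. If $n\ge c\log p$ with $c>c^*(\alpha)$, then $\phi^*$ learns the exponent. For every disordered degree distribution with bounded support, $\phi^*$ returns $\infty$ w.h.p. The algorithm uses $O(p^2\log^2p)$ operations.*

**Consequences of Theorem IV.4:** The converse and achievability bounds match, including the constant. Since $c^*(\alpha)<1/I$, there is always a range of sample sizes in which the exponent can be learned but no positive fraction of the edges can. For weak potentials, $\psi(r)\sim r(1+r)t^2/2$, which gives
$$
\lim_{\theta\to0}I\,c^*(\alpha)=
\begin{cases}
\dfrac12-\dfrac1{\alpha-1},&3<\alpha\le5,\\[2mm]
\Big(1-\dfrac1{\sqrt{\alpha-1}}\Big)^2,&\alpha\ge5.
\end{cases}
$$
At $\alpha=4$, for example, the exponent costs one sixth of $I^{-1}\log p$ in this limit.

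### C. Learning Algorithms for the Ordered Phase (Achievability)

In the ordered phase, nodes of degree much larger than $\log n$ tend to agree with one another in all $n$ samples. Counting them reveals the tail of $P$.

**Theorem IV.5.** *Let $P$ be an ordered power law with exponent $\alpha>2$. Let $\hat F$ be the fraction of nodes that carry the most frequent row, and set*
$$
\hat\alpha=1-\frac{\log\hat F}{\log\log n}.
$$
*For every $\varepsilon>0$ and every sufficiently large fixed $n$, we have $\limsup_{p\to\infty}\mathbb P(|\hat\alpha-\alpha|>\varepsilon)\le\varepsilon$.*

This estimator uses neither $\theta$ nor $h$. When they are known and $h>0$, much more can be learned.

**Theorem IV.6.** *Fix $\theta,h,A_1>0$ and $\beta>2$. Let $\mathcal P$ be the class of distributions with mean at least $1/A_1$ and with $P(d)\le A_1(d+1)^{-\beta}$ for all $d$. For every $\varepsilon>0$ there are a sample size $n$, independent of $p$, and an estimator $\hat P$ such that, for each $P\in\mathcal P$, $\|\hat P-P\|_{\rm TV}\le\varepsilon$ w.h.p.*

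The estimator fits the moments of the node magnetizations $\langle X_u\rangle$, as is done for independent coins in [22]. The substance of the theorem is that the distribution of these magnetizations determines $P$.

**Comparison with Previous Results:** The recovery guarantee in [1] assumes that $\tanh\theta<(80\tilde d)^{-2}$, where $\tilde d$ is of order $\nu+1$. It also requires $d_{\max}=o(p^{\min(1/8,1/\alpha)})$ for $\alpha>3$, and polylogarithmic $d_{\max}$ for $2<\alpha<3$. Our results need no cutoff and exclude only the critical case $h=0$, $t\nu=1$. The converse in [1] shows that recovering the graph takes $\Omega(\log p)$ samples, whatever the potentials. For the power law itself, this logarithmic barrier persists in the disordered phase and disappears in the ordered phase.

## V. Conclusion

The cost of learning a power law is governed by the phase of the model. It is bounded in the ordered phase and equals $(c^*(\alpha)+o(1))\log p$ in the disordered phase. Several questions remain open. We have not treated the critical point or unequal potentials. The converse, and with it the consistency of $\phi^*$, uses the assumption that all small degrees, including zero, have positive probability. Finally, the constant sample sizes in Theorems IV.5 and IV.6 are not optimized; for the former, our bound is doubly exponential in $1/\varepsilon$.

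## Appendix A: Proof of Lemma III.1

By (F1), merging a set $O$ of nodes into a single node can only increase correlations, and (F3) applies to the merged multigraph. Expand the $m$ factors of $W^m$ one at a time in this way, each time taking $O$ to be the set of nodes on the paths already chosen.

Viewed in $G$, each new path is either one segment that avoids $O$, or two segments that each end in $O$. Segments may have length zero. The segments of all $m$ paths are edge-disjoint, and their interior nodes are distinct.

Fix the types and lengths of the segments. Let $\ell$ be their total length and $N\ge\ell-2m$ their number of interior nodes. Put $\nu_p=\sum d_u(d_u-1)/M$. At most $M/2$ nodes have degree at least two. By Maclaurin's inequality, used as in [23], the interior nodes and their half-edges can therefore be chosen in at most $\nu_p^N\prod_{j<N}(M-2j)$ ways. Any $\ell$ disjoint pairs of half-edges are matched with probability $\prod_{j<\ell}(M-2j-1)^{-1}$. Since
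$$
\prod_{j<N}\frac{M-2j}{M-2j-1}\le N+1,\qquad(M-2j-1)(2j+2)\ge M,
$$
the product of this count and this probability is at most
$$
(N+1)\,\nu_p^N\,(2\ell/M)^{\ell-N}.\tag{3}
$$
Here $\ell-N$ is the number of segments of positive length.

It remains to choose the ends of the segments; a segment of length zero has just one. An end outside $O$, with its weight $d_u+1$, contributes at most $\sum(d_u+1)^2\le A_0p$. An end in $O$ contributes at most $(\ell+2m)(d_{\max}+1)$. Including its factor $2\ell/M$ from (3), and up to a factor $C(\ell+m)^2$, a segment thus contributes $p$ if it avoids $O$, and $d_{\max}+1\le\sqrt{A_0p}$ if it ends in $O$. Summing over types and lengths gives
$$
\mathbb EW^m\le p^m\sum_{\ell\ge0}\big(C(\ell+m)\big)^{Cm}(1-1/A_0)^{\ell-2m}\le(Cm)^{Cm}p^m.
$$

For $\chi_v^m$, start with $O=\{v\}$. Each path is then one segment ending in $O$, which gives the second bound. Finally, (F3) bounds $\eta_v$ by $t^{-2}$ times the sum of $t^{\text{length}}$ over cycles through $v$. Applying (3), with at most $d_v^2$ choices of half-edges at $v$, gives the third. ∎

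## Appendix B: Proof of Lemma IV.1

Put $a=r/(1+r)\le1/2$ and $\Lambda=e^{n\psi(r)/(1+r)}\ge1$. Thus $\Lambda$ is the $L^{1+r}$ norm of $L_{uv}$ when $\mathbf x_u$ is uniform. Constants may depend on $k$ and $t$.

**Step 1: Removing the partition functions.** Let $\omega_1,\omega_2,\dots$ be independent random-cluster configurations on $G$, the first $n$ coupled with samples from $f_G$. For $A\subseteq\{1,\dots,k\}$, define
$$
L_A=\prod_{i\in A}L_{vu_i},\qquad
Y_A(\omega)=\mathbb E\Big[\prod_{i\in A}(1+tX_vX_{u_i})\,\Big|\,\omega\Big],\qquad
Z_A=\mathbb E_\omega Y_A.
$$
Expanding the product shows that $1\le Y_A\le2^k$. Adding the edges $vu_i$, $i\in A$, multiplies the law of the samples by $L_AZ_A^{-n}$.

Let $b=2^{k+1}$. Independently of everything else, let $N$ be the number of Bernoulli$(1/b)$ trials needed for $n$ successes, so that $\mathbb Ez^{N-n}=(b-(b-1)z)^{-n}$. Given the $u_i$, the variable
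$$
\Psi_A=\prod_{l=n+1}^N\frac{b-Y_A(\omega_l)}{b-1}
$$
has mean $Z_A^{-n}$ and is independent of the samples. Let $\mathbb 1_A$ indicate that the added edges leave the graph simple. Then
$$
\Delta^k\Phi_0=\sum_A(-1)^{k-|A|}\,\mathbb E[F\,\mathbb 1_A\Psi_AL_A].\tag{4}
$$

**Step 2: Separating the independent endpoints.** Write $u\sim w$ if $u$ and $w$ lie in the same cluster of at least one of $\omega_1,\dots,\omega_N$, and let $\mathcal N(u)=\{w:w\sim u\}$. Define
$$
\sigma(\omega)^2=\sum_{\text{clusters }\mathcal C}\pi(\mathcal C)^2,\qquad R=\sum_{l\le N}\sigma(\omega_l).
$$
Then
$$
\max_u\pi(\mathcal N(u))\le R,\qquad\sum_u\pi(u)\pi(\mathcal N(u))\le R^2.\tag{5}
$$
For $T=\sum\pi(u)X_u$ we have $\langle T^2\rangle=S$ and $\sigma(\omega)^2=\mathbb E[T^2|\omega]$. Also $\langle X_vT\rangle\ge t\pi(\partial v)$ by (F1). Hence (F4) and Cauchy–Schwarz give
$$
\mathbb E\sigma(\omega)^{2k}\le CS^k,\qquad\pi(\partial v)\le\sqrt S/t.\tag{6}
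$$

Set $u_0=v$. Call distinct indices $i,i'$ *linked* if $u_i\sim u_{i'}$. Also link $i$ to $0$ if $u_i\in\partial v$. Let $B$ be the set of indices $i\ge1$ that have a link. For $i\notin B$, neither $\mathbb 1_A$ nor $\Psi_A$ depends on whether $i\in A$. The alternating sum in (4) therefore produces a factor $\xi_{u_i}=L_{vu_i}-1$ for each such $i$. Splitting according to the value of $B$, we obtain
$$
|\Delta^k\Phi_0|\le\sum_{A\subseteq B\subseteq\{1,\dots,k\}}\mathbb E\big[\mathbb 1_{\mathcal E_B}\Psi_AL_A|U_B|\big],\qquad
U_B=\sum\prod_{i\notin B}\pi(u_i)\xi_{u_i}.\tag{7}
$$
Here $\mathcal E_B$ is the event that each index in $B$ is linked to another in $B\cup\{0\}$. The sum defining $U_B$ runs over the choices of $(u_i)_{i\notin B}$ for which these indices have no links.

**Step 3: Bounding $U_B$.** Put $j=k-|B|$. Condition on $N$, the configurations, the nodes $u_i$ with $i\in B\cup\{0\}$, and the rows of these nodes. Call $u$ *eligible* if $\pi(u)>0$, $u\notin\partial v$, and $u$ is not related by $\sim$ to any of these nodes.

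We average over sets of independent rows, in the spirit of [24]. Give each node $u$ an independent exponential clock of rate $\pi(u)$. Let $\mathcal I$ be the set of eligible $u$ whose clock rings first in $\mathcal N(u)$. Its members are pairwise unrelated. Given $\mathcal I$, their rows are thus independent and uniform, so the $\xi_u$, $u\in\mathcal I$, are independent and centered, with $L^{1+r}$ norm at most $2\Lambda$.

Let $D$ be a set of pairwise unrelated eligible nodes. The events $\{u\in\mathcal I\}$, $u\in D$, are decreasing in the clocks of $D$ and increasing in all other clocks. By Harris's inequality,
$$
q_D:=\mathbb P(D\subseteq\mathcal I)\ge\prod_{u\in D}\frac{\pi(u)}{\pi(\mathcal N(u))}.
$$
Moreover,
$$
U_B=j!\;\mathbb E_{\mathcal I}\sum_{D\subseteq\mathcal I,\,|D|=j}q_D^{-1}\prod_{u\in D}\pi(u)\xi_u.
$$

For martingale differences, $\mathbb E|\sum M_i|^{1+r}\le2\sum\mathbb E|M_i|^{1+r}$ [25]. Grouping monomials by their largest index and inducting on $j$ extends this to homogeneous multilinear forms of degree $j$ in independent centered variables, with constant $2^j$. With Jensen's inequality and (5), the conditional moment satisfies
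$$
\mathbb E|U_B|^{1+r}\le C\Lambda^{j(1+r)}\sum_Dq_D^{-r}\prod_{u\in D}\pi(u)^{1+r}
\le C\Lambda^{j(1+r)}\Big(\sum_u\pi(u)\pi(\mathcal N(u))^r\Big)^j
\le C\Lambda^{j(1+r)}R^{2rj}.
$$
We may therefore replace $|U_B|$ in (7) by $C\Lambda^jR^{2aj}$.

**Step 4: Bounding the linked endpoints.** For $\mathcal J\subseteq\{1,\dots,N\}$, define $\mathcal E_B(\mathcal J)$ and $R_{\mathcal J}$ using only the configurations indexed by $\mathcal J$. Keep at most one configuration to witness a link for each $i\in B$, and one that maximizes $\sigma$. This shows that
$$
\mathbb 1_{\mathcal E_B}R^{2aj}\le N^k\sum_{1\le|\mathcal J|\le k+1}\mathbb 1_{\mathcal E_B(\mathcal J)}R_{\mathcal J}^{2aj}.
$$

Fix $N$ and $(u_i)_{i\in B}$. Integrating out the spins turns $\Psi_AL_A$ into a product of $N$ independent factors, one per configuration, each at most $b$ times its mean. The product of the means is $Z_A^n\big(\frac{b-Z_A}{b-1}\big)^{N-n}$. This is nonincreasing in $N$ and has mean one, so its product with $N^{2k+1}$ has mean at most $\mathbb EN^{2k+1}\le Cn^{2k+1}$. Bound the factors in $\mathcal J$ by $b$ times their means and integrate the others. With $\mathcal J_0=\{1,\dots,k+1\}$, this gives
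$$
\mathbb E\big[\mathbb 1_{\mathcal E_B}\Psi_AL_AR^{2aj}\big]\le Cn^{2k+1}\,\mathbb E\big[\mathbb 1_{\mathcal E_B(\mathcal J_0)}R_{\mathcal J_0}^{2aj}\big].\tag{8}
$$

On $\mathcal E_B(\mathcal J_0)$, the links contain a forest on $B\cup\{0\}$ in which no index of $B$ is isolated. Given the configurations, integrate out its leaves other than $0$, one at a time. By (5) and (6), each costs at most $R_{\mathcal J_0}+\sqrt S/t$. In a tree not containing $0$, the last two indices together cost at most $R_{\mathcal J_0}^2$. So the event has conditional probability at most $C(R_{\mathcal J_0}+\sqrt S)^{|B|}$.

By (6), the expectation on the right of (8) is then at most $CS^{|B|/2+aj}\le CS^{ak}$, since $S\le1$. Substituting in (7) gives $|\Delta^k\Phi_0|\le Cn^{2k+1}(\Lambda S^a)^k$. ∎

## Appendix C: Proofs of the Converse Results

**Proof of Theorem IV.2.** Put $k=\lceil\alpha-1\rceil$ and $K=\lfloor p^\kappa\log p\rfloor$. Since $c<c^*(\alpha)$, there is $r\in(0,1]$ at which
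$$
g(r):=c\psi(r)-r+\kappa(1+r)\tag{9}
$$
is negative. With $a$ and $\Lambda$ as in Appendix B, set $\rho=\Lambda p^{-a}$. Then $\rho\ge p^{-1/2}$, and $K\rho\le p^{-\varepsilon}$ for some $\varepsilon>0$ and all large $p$.

*Interpolation.* Let $P_0$ and $P_1$ be $P$ and $Q$ conditioned on $\{0,\dots,K\}$. This changes the laws of the degree sequences by $O(pK^{1-\alpha})=o(1)$ in total variation. The mixtures $P_s=(1-s)P_0+sP_1$ are uniformly tame.

Fix $|F|\le1$. Draw independent degrees from $P_s$, with no conditioning, and let $H(s)=\mathbb E[\mathbb 1\{M\text{ even},\,G\text{ simple}\}\,\mathbb E_GF]$. Let $H_v(d)$ be the same expectation with $d_v$ fixed to $d$. Then
$$
H'(s)=\sum_v\sum_{d\le K}(P_1(d)-P_0(d))H_v(d).\tag{10}
$$
We claim that, uniformly in $s$, $v$ and $F$,
$$
|\Delta^jH_v(d)|\le Cn^{2k+1}\rho^j\qquad(1\le j\le k,\ 0\le d\le K).\tag{11}
$$

*Adding edges.* Let $\gamma(d)=(d+1)P_s(d+1)/P_s(d)$, with $0/0=0$. Tameness gives $\gamma(d)\le C(d+1)$ and $\mathbb E\gamma(d_u)=\mathbb Ed_u$. For a simple graph $G$ with $d_v=d$, let $q(G)$ be its probability given $d_v=d$, and put
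$$
\Gamma=\sum_{u\ne v}\gamma(d_u),\qquad\pi(u)=\frac{\gamma(d_u)}\Gamma\ \ (u\ne v),\qquad w_j=\prod_{i=1}^j\frac\Gamma{M+2i-1}.
$$
If $\Gamma=0$, choose $\pi$ arbitrarily. In a simple graph with $d_v=d+j$, an ordered $j$-tuple of edges at $v$ can be deleted in $(d+j)!/d!$ ways. Comparing probabilities by (2) gives the exact identity
$$
H_v(d+j)=\sum_{G:\,d_v=d}q(G)\,w_j\Phi_j,\tag{12}
$$
where $\Phi_j$ is as in Lemma IV.1.

Let $e_i=\Delta^iw_0$. Taking differences in $(M+2j+1)w_{j+1}=\Gamma w_j$ yields
$$
(M+1+2i)e_{i+1}=(\Gamma-M-1-4i)e_i-2ie_{i-1}.
$$
By induction, $|e_i|\le C\delta^i$ for $i\le k$, where $\delta=(|\Gamma-M|+\sqrt{M+1})/(M+1)$. The discrete product rule reads
$$
\Delta^j(w\Phi)_0=\sum_{i\le j}\binom jie_i\sum_{l\le i}\binom il\Delta^{j-i+l}\Phi_0.
$$
Lemma IV.1 and the trivial bound $|\Delta^m\Phi_0|\le2^m$ now give
$$
|\Delta^j(w\Phi)_0|\le Cn^{2k+1}(\delta+\Lambda S^a)^j.\tag{13}
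$$

*Averaging over the graph.* The laws $P$ and $Q$ share their first two moments, and $K^2\le p^{1-\Omega(1)}$. By Bernstein's inequality, for a suitable $A_0$, the degree sequence is good and $\Gamma\ge p/A_0$, except with probability $\exp(-p^{\Omega(1)})$. The exceptional event is negligible, because $w_j\le p^C$.

Outside it, $S\le CW/p^2$, so Lemma III.1 bounds the contribution of $(\Lambda S^a)^j$ by $C\rho^j$. Also, $\Gamma-M+d$ is a sum of independent centered variables with bounded variance, each of size $O(\sqrt p)$. Bernstein's inequality gives $\mathbb E|\Gamma-M|^j\le Cp^{j/2}$, so $\delta^j$ contributes at most $Cp^{-j/2}\le C\rho^j$. With (12) and (13), this proves (11).

*Matching moments.* Newton's formula and (11) give, for $d\le K$,
$$
\Big|H_v(d)-\sum_{j<k}\binom dj\Delta^jH_v(0)\Big|\le Cn^{2k+1}\binom dk\rho^k.
$$
The term $j=0$ cancels in (10). Since $P$ and $Q$ share their moments of order less than $k$,
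$$
\Big|\sum_d(P_1-P_0)(d)\binom dj\Big|\le CK^{j+1-\alpha}\le\frac{CK^j}p\qquad(1\le j<k).
$$
For the remainder,
$$
\sum_d(P_1+P_0)(d)\binom dk\le CK^{k+1-\alpha}\log K\le\frac{CK^k}p.
$$
Therefore $|H'(s)|\le Cn^{2k+1}\sum_{j=1}^k(K\rho)^j\to0$, uniformly in $s$ and $F$. The case $F=1$ shows that the two conditioning probabilities differ by $o(1)$. They are bounded away from zero, so dividing by them proves convergence in total variation.

*Existence of $Q$.* Fix a large $K_0$. Let $Q_0(d)=P(d)$ for $d\le K_0$. For $d>K_0$, set $Q_0(d)=0$ in the bounded case, and $Q_0(d)=P(d)d^{\alpha-\alpha'}$ in the power-law case. Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the points $0,\dots,k-1$. Obtain $Q$ by adding $\sum_d(P-Q_0)(d)\ell_i(d)$ to $Q_0(i)$ for each $i<k$. This restores the moments of order $0,\dots,k-1$. The corrections vanish as $K_0\to\infty$, because $k-1<\alpha-1$. For large $K_0$, then, $Q$ is a tame distribution of the required kind. ∎

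**Proof of Proposition IV.3.** Let $\hat E$ be the list. W.h.p., all but $o(p)$ edges have endpoints of degree at most $\log p$ and leave a good degree sequence when deleted. By (2), adding a new edge $uv$ multiplies the probability of a simple graph by $\gamma(d_u)\gamma(d_v)/(M+1)$, with $\gamma$ now defined from $P$. The expected number of such edges in $\hat E$ is thus at most
$$
\frac{C\log^2p}p\,\mathbb E\Big[\mathbb 1\{\text{good}\}\sum_{uv\notin E}\mathbb P_{G+uv}(uv\in\hat E)\Big].\tag{14}
$$
Choose $\varepsilon>0$ with $cI<1-\varepsilon$. The density of $\mathbb P_{G+uv}$ with respect to $\mathbb P_G$ is at most $L_{uv}$, so
$$
\mathbb P_{G+uv}(uv\in\hat E)\le p^{1-\varepsilon}\,\mathbb P_G(uv\in\hat E)+\mathbb P_{G+uv}(L_{uv}>p^{1-\varepsilon}).
$$
If $\varrho=\langle X_uX_v\rangle_G$, the correlation in $G+uv$ is $(t+\varrho)/(1+t\varrho)\in[t,t+\varrho]$. By coupling and Chernoff's bound, the last probability is at most $n\varrho+p^{-\Omega(1)}$. Since $|\hat E|=O(p)$ and $\mathbb EW=O(p)$ for good sequences, (14) is $o(p)$. ∎

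## Appendix D: Proof of Theorem IV.4

For each $m$, update all pairwise overlaps, group the nodes by their overlap with each $v$, and take cumulative sums of each validation sample. This gives the operation count.

**Bounded degrees.** Lemma III.1, with moment order $\lceil2\log p\rceil$, gives $\max_v\chi_v\le(\log p)^C$ w.h.p. Given $G$, each list $\mathcal L$ is independent of the validation samples, and $T=\sum_{u\in\mathcal L}X_u$ has $\langle T^2\rangle\le|\mathcal L|\max_v\chi_v$. By (F4) and a union bound, w.h.p. the algorithm never stops inside the loop.

**No early stop.** Now let $P$ be a power law, and let $c'<c^*(\alpha)$. Stopping at some $m\le c'\log p$ depends on at most $c'\log p+n'$ samples. By Theorem IV.2, this event has the same probability, up to $o(1)$, as under a disordered $Q$ with bounded support. That probability is $o(1)$.

**Stopping in time.** Fix any $c\in(c^*(\alpha),1/I)$ and let $m=\lfloor c\log p\rfloor$. We show that the stopping condition holds w.h.p. at step $m$. Let $v$ have maximum degree $K=p^{\kappa+o(1)}$. By Lemma III.1, w.h.p. $\chi_v\le K\log p$ and $\eta_v\le p^{-\Omega(1)}$. Fix such a graph.

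Take the coupling (F2) on the graph with the edges at $v$ deleted, and tilt it by $Z^{-1}\prod_{u\in\partial v}(1+tX_uX_v)$, where $Z$ normalizes. The spins then have law $f_G$. Expanding the product and using (F4) gives $Z\le e^{\eta_v}$.

Consider the event that the neighbors of $v$ lie in distinct clusters. Before tilting, it has probability at least $1-\eta_v$. On this event the product has conditional mean one given $\omega$, so the tilted probability is at least $(1-\eta_v)e^{-\eta_v}\ge1-2\eta_v$. Given any $\omega$ in the event, the signs $X_uX_v$, $u\in\partial v$, are independent with mean $t$, and each $X_wX_v$ with $w\ne v$ has mean $0$ or $t$. In particular, $\langle X_wX_v\rangle_G\le t+2\eta_v$.

Fix $z$, let $\mathcal L$ be the corresponding list for $v$, and let $\tau(\varrho)$ be the probability that $m$ independent signs of mean $\varrho$ have sum at least $z$. Then $|\mathcal L\cap\partial v|$ is within $2m\eta_v=o(1)$ of Binomial$(K,\tau(t))$ in total variation. At most $m\chi_v$ nodes have correlation above $1/m$ with $v$, and $\tau(\varrho+y)\le(1+y)^m\tau(\varrho)$ for $\varrho,y\ge0$. Hence
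$$
\mathbb E_G|\mathcal L|\le Cp\,\tau(0)+CK\tau(t)\log^2p.\tag{15}
$$

Since $c>c^*(\alpha)$, the function $g$ in (9) is positive on $[0,1]$. Let $r$ minimize it there, so that $rg'(r)\le0\le(1-r)g'(r)$. Choose $z=\lceil m\tanh((1+r)\theta)\rceil$. Binomial large deviations give
$$
\tau(t)=p^{-c(r\psi'(r)-\psi(r))+o(1)},\qquad\tau(0)=p^{-c((1+r)\psi'(r)-\psi(r))+o(1)}.
$$
Consequently,
$$
K\tau(t)=p^{g(r)-rg'(r)+o(1)},\qquad\frac{(K\tau(t))^2}{p\,\tau(0)}=p^{g(r)+(1-r)g'(r)+o(1)}.
$$
Both are at least $p^{g(r)+o(1)}$. By binomial concentration, (15) and Markov's inequality, w.h.p. $\mathcal L$ is nonempty and $|\mathcal L\cap\partial v|^2\ge p^{g(r)/2}|\mathcal L|$.

For this list, $\langle T^2\rangle\ge\langle TX_v\rangle^2\ge t^2|\mathcal L\cap\partial v|^2$. By (F4) and the Paley–Zygmund inequality, each validation sample has $T^2\ge\langle T^2\rangle/2$ with probability at least $1/12$. Since $n'\to\infty$, the stopping condition holds w.h.p.

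The stopping step, divided by $\log p$, therefore converges in probability to $c^*(\alpha)$. Continuity of $(c^*)^{-1}$ completes the proof. ∎

## Appendix E: Proofs for the Ordered Phase

We use the local convergence in probability of the configuration model to a Galton–Watson tree [26]. Its root has $d$ children with probability $P(d)$, and every other node has $d-1$ children with probability $dP(d)/\bar d$.

**Proof of Theorem IV.5.** Suppose $d_u\le(\log n)/(4\theta)$. Given all other spins, $X_u$ takes each value with probability at least $\frac12e^{-2h}n^{-1/2}$. For $w\ne u$, it follows that $\mathbb P_G(\mathbf x_u=\mathbf x_w)\le e^{-\sqrt n/C}$. Now $\hat F^2$ is at most the fraction of ordered pairs with equal rows, so
$$
\limsup_{p\to\infty}\mathbb E\hat F^2\le C(\log n)^{2(1-\alpha)}.\tag{16}
$$

For a lower bound, couple each sample with the bond percolation in (F2). Call a node *captured* if it lies in the largest percolation cluster when $h=0$, or in the cluster of the extra node when $h>0$. Nodes captured in all samples have the same row.

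There is $\zeta\in(0,1)$ such that, for each fixed $d$, the expected fraction of degree-$d$ nodes that are not captured is at most $\zeta^d+o(1)$. For $h>0$, paths of length two to the extra node give $\zeta=1-t\tanh h$. For $h=0$ and $t\nu>1$, let $\zeta$ be the probability that a given edge at the root of the limit tree does not begin an infinite open path. The largest cluster contains a fraction $1-\sum_dP(d)\zeta^d+o(1)$ of the nodes [27]. By local convergence it misses at least a fraction $\zeta^d-o(1)$ of the degree-$d$ nodes, so equality holds for each $d$.

Let $D=\lceil2\log n/\log(1/\zeta)\rceil$, so that $n\zeta^D\le1/n$. With probability at least $1-2/n-o(1)$, at least half of the nodes with degree in $[D,2D]$ are captured in all samples. Then $\hat F\ge(\log n)^{1-\alpha}/C$. Together with (16) and Markov's inequality, this proves the theorem. ∎

**Proof of Theorem IV.6.** Put $\varphi(y)=\operatorname{artanh}(t\tanh(h+y))$. On $[0,\infty)$ this function is positive and concave, with $0<\varphi'\le t$.

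*Step 1: What the samples reveal.* On a tree cut at depth $\ell$, the root magnetizations with free and with plus boundary conditions differ by at most $C(\theta,h)/\ell$ [15, Sec. 3]. On the limit tree, their common limit is $\tanh(h+Y)$. Here $Y$ is a sum of independent messages from the children of the root, and each message is $\varphi$ of the sum of the messages received from the next generation.

By (F1), $\langle X_u\rangle_G$ lies between the free and plus values for the ball around $u$. For two disjoint, nonadjacent balls, $\langle X_uX_w\rangle_G$ lies between the corresponding products. A second moment computation and local convergence therefore give, for each fixed $j$,
$$
\hat m_j:=\frac1p\sum_u\prod_{i\le j}x_u^{(i)}\ \longrightarrow\ m_j(P):=\mathbb E\tanh^j(h+Y)\quad\text{in probability}.
$$

The class $\mathcal P$ is compact in total variation. Each $m_j$ is continuous on it, being a uniform limit of finite-depth expectations. The sequence $(m_j)$ determines the law of $Y$, and we show below that this law determines $P$. By compactness, there are then $n$ and $\varepsilon'>0$ such that $\|P-P'\|_{\rm TV}\ge\varepsilon$ implies $\max_{j\le n}|m_j(P)-m_j(P')|\ge\varepsilon'$. Any $\hat P\in\mathcal P$ minimizing $\max_{j\le n}|m_j(\hat P)-\hat m_j|$ has the required property.

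*Step 2: Convolution equations.* Products of measures now denote convolutions. Let $\lambda$ be $\sqrt{\bar d}$ times the law of a message, and put $a_d=P(d)\bar d^{-d/2}$. The tree recursion reads
$$
\operatorname{law}(Y)=\sum_{d\ge0}a_d\lambda^d,\qquad\lambda=\varphi_*\mu,\qquad\mu=\sum_{d\ge1}da_d\lambda^{d-1},\tag{17}
$$
where $\varphi_*$ denotes the image measure. For a locally finite signed measure on $[0,\infty)$, let its *order*, $\operatorname{ord}$, be the infimum of its support. By the Titchmarsh convolution theorem [28], orders add under convolution. Also, $\varphi_*$ maps order $y$ to order $\varphi(y)$.

Let $k$ now denote the least positive degree in the support of $P$, and let $y_0=\operatorname{ord}\lambda\ge\varphi(0)>0$. By (17), $y_0=\varphi((k-1)y_0)$. By concavity this equation has a unique positive solution, which is nondecreasing in $k$. The least positive point in the support of $Y$ is $ky_0$. So the law of $Y$ determines $k$ and $y_0$, and its atom at zero is $a_0$.

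Suppose that $P'$, with corresponding $a'_d,\lambda',\mu'$, gives the same law of $Y$.

*Step 3: The leading coefficient.* By (17), $a_k\lambda^k-a'_k\lambda'^k$ has order at least $(k+1)y_0$. Put $s=(a_k/a'_k)^{1/k}$. This difference is the product of $s\lambda-\lambda'$ and a positive measure of order $(k-1)y_0$. Hence $\operatorname{ord}(s\lambda-\lambda')\ge2y_0$.

It follows that $\operatorname{ord}(\mu'-s^{-1}\mu)>(k-1)y_0$. Applying $\varphi_*$ gives $\operatorname{ord}(\lambda'-s^{-1}\lambda)>y_0$. Thus $(s-s^{-1})\lambda$ has order greater than $y_0$, which forces $s=1$. So $a_k=a'_k$, and $\delta=\lambda-\lambda'$ has order greater than $y_0$.

*Step 4: The remaining coefficients.* Subtracting the two expressions for the law of $Y$ gives
$$
0=\delta\,\Pi+\sum_d(a_d-a'_d)\lambda'^d,\tag{18}
$$
where $\Pi$ equals $ka_k\lambda^{k-1}$ plus a measure of higher order. If $a=a'$, then $\delta=0$. Comparing total masses gives $\bar d=\bar d'$, and so $P=P'$.

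Otherwise, let $j>k$ be the first index with $b=a_j-a'_j\ne0$. Then (18) gives $\operatorname{ord}\delta=(j-k+1)y_0$. Write $\equiv$ for equality up to measures of order greater than $jy_0$. Equation (18) also gives $ka_k\lambda^{k-1}\delta\equiv-b\lambda^j$, and therefore
$$
\lambda(\mu-\mu')\equiv k(k-1)a_k\lambda^{k-1}\delta+jb\lambda^j\equiv(j-k+1)b\lambda^j.
$$
Hence $\operatorname{ord}(\mu-\mu')=(j-1)y_0$. But $\delta=\varphi_*(\mu-\mu')$, so
$$
(j-k+1)y_0=\varphi((j-1)y_0)\le\varphi((k-1)y_0)+t(j-k)y_0=y_0+t(j-k)y_0.
$$
This contradicts $t<1$. Thus $P=P'$. ∎
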